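\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Cost of Simultaneous Coverage in Rolling Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rolling conformal prediction (rolling-CP), due to Cheng, Liang and Barber, attaches a prediction set to every step of a sequential training run. Each set misses a test point with probability at most $2\alpha$. We determine how far this guarantee extends when one test point must be covered at all steps $m\le n\le N$, as is needed to protect an arbitrary choice of checkpoint made after seeing the test feature.

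For i.i.d.\ data, the factor two becomes $\kappa(N/m)$, where $\kappa(r)=1+\sqrt r$ for $r\le4$ and $\kappa(r)=3+\log(r/4)$ for $r\ge4$. The upper bound holds in finite samples for every training algorithm. For every nonatomic distribution, we construct scores that attain miscoverage $\min\{1,\alpha\kappa(N/m)\}$ as $m\to\infty$ with $\alpha$ fixed, uniformly in $N$. Under finite exchangeability, the upper bound holds after adding at most $\log(N+1)/(N+1)$ to $\alpha$. For an infinite i.i.d.\ stream and nonincreasing levels $\alpha_n$, we prove an integral test: the test point is almost surely covered from some time on, for every distribution and algorithm, if and only if $\sum_n\alpha_n/n<\infty$.
\end{abstract}

\section{Introduction}

A model trained on a data stream leaves behind a sequence of checkpoints, and its user is rarely committed to one of them in advance. A query can be sent to whichever checkpoint answers it most precisely, or held back until the model becomes confident about it.

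Cheng, Liang and Barber \cite{CLB} recently showed how to attach a conformal prediction set $\C_n$ to every checkpoint without holding out data. For an exchangeable test point $Z$, their method satisfies
\begin{equation}\label{eq:fixed}
\P(Z\notin\C_n)\le2\alpha
\end{equation}
whatever the training algorithm does. For i.i.d.\ data they also prove a time-uniform version: with high probability, all late sets $\C_n$ have probability content at least about $1-2\alpha$. This protects a choice of $n$ based on the training data. It does not protect a choice based on the test feature, because different checkpoints can miss different parts of the population.

We therefore ask: \emph{can the factor-two guarantee be improved to hold for one test point at all checkpoints at once, and if not, what is the right factor?} We show that it cannot, and we find the factor.

\subsection{Setting and background}

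Let $Z_1,Z_2,\dots$ be training points and $Z$ a test point, all in a standard Borel space $\mathcal Z$. In the \emph{i.i.d.\ setting} they are independent draws from a distribution $P$. In the \emph{exchangeable setting} we fix a horizon $N$ and assume only that $(Z_1,\dots,Z_N,Z)$ is exchangeable. For $z=(x,y)$ we write $\C_n(x)=\{y:(x,y)\in\C_n\}$. We use the notation $\E[V;A]=\E[V\ind_A]$, and $C$ denotes a universal constant that may change from line to line.

\paragraph{Background: rolling conformal prediction.}
The model at step $i$ is an arbitrary measurable score $s_i(\cdot\,;Z_{<i})$, fitted to $Z_{<i}=(Z_1,\dots,Z_{i-1})$. Let
\[
B_i(z)=\ind\{s_i(Z_i;Z_{<i})\ge s_i(z;Z_{<i})\},\qquad R_n(z)=\sum_{i=1}^nB_i(z).
\]
The rolling-CP set at level $\alpha\in(0,1)$ is
\[
\C_n=\C_n^\alpha=\{z:1+R_n(z)>\alpha(n+1)\}.
\]
We abbreviate $B_i=B_i(Z)$ and $R_n=R_n(Z)$. The bound \eqref{eq:fixed} comes from the convex ordering theorem of \cite[Section 2.2]{CLB}, which we will use: if $(Z_1,\dots,Z_n,Z)$ is exchangeable, then
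\begin{equation}\label{eq:dcx}
\E[f(R_n)]\le\frac1{n+1}\sum_{j=0}^nf(j)\quad\text{for every nonincreasing convex }f.
\end{equation}

\subsection{The simultaneous coverage problem}

We study the running intersection
\[
\C_{m:N}=\bigcap_{n=m}^N\C_n .
\]
Its miscoverage bounds that of $\C_{\hat n}$ for every rule $\hat n\in\{m,\dots,N\}$.

If the score is one fixed function without ties, as in split conformal prediction \cite{VGS}, intersecting costs almost nothing. In that case $R_n/n$ converges almost surely to a uniform variable, so $\P(Z\notin\C_{m:\infty})\to\alpha$ as $m\to\infty$. Any further cost for large $m$ is due to the evolution of the model.

\paragraph{Organization and preview of main results.}
Section~\ref{sec:main} shows that, for i.i.d.\ data from a nonatomic $P$ and fixed $\alpha$,
\begin{equation}\label{eq:main}
\sup_{s_1,s_2,\dots}\P(Z\notin\C_{m:N})=\min\{1,\alpha\kappa(N/m)\}-o(1),\qquad
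\kappa(r)=\begin{cases}1+\sqrt r,&1\le r\le4,\\ 3+\log(r/4),&r\ge4,\end{cases}
\end{equation}
as $m\to\infty$, uniformly in $N\ge m$. The upper bound needs no error term. Since $\kappa(1)=2$, the case $N=m$ recovers \eqref{eq:fixed} and its tightness. We also treat exchangeable data, training-conditional coverage and the choice of a burn-in period. Section~\ref{sec:infinite} lets the level decrease over an infinite horizon, and Section~\ref{sec:discussion} lists what remains open. The appendices contain the proofs not given in the main text.

\subsection{Examples}

\begin{example}[Waiting for a confident answer]\label{ex:wait}
A classifier receives a query $X$ at time $m$. It reports $\C_n(X)$ at the first time $n\le N$ when this set is a singleton, and reports $\C_N(X)$ if there is no such time. The rule never sees the label of $X$. Even so, its worst-case error is the full quantity in \eqref{eq:main}; see Remark~\ref{rem:wait}.
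\end{example}

\begin{example}[Distance to the running mean]\label{ex:mean}
Let the data be i.i.d.\ uniform on the unit circle, and let $s_i(z;Z_{<i})=\|z-\bar Z_{i-1}\|$, where $\bar Z_i$ is the running mean and $\bar Z_0=0$. The scores converge uniformly, and $|s_{i+1}-s_i|\le2/i$. Their limit is constant, however, and the ranking that they induce never settles. For every $\alpha$, the test point almost surely lies outside $\C_n$ for infinitely many $n$ (Appendix~\ref{app:mean}).
\end{example}

\subsection{Related work}

The closest work is \cite{CLB}. A logarithmic upper bound can already be extracted from \eqref{eq:fixed} by the usual device of geometric epochs \cite{HRMS}. Since $R_n$ is nondecreasing, an epoch over which $n+1$ grows by a factor $e$ costs at most $2e\alpha$. This gives a factor of about $2e\log(N/m)$, whereas the correct coefficient of the logarithm is $1$. At $N/m=100$, the best choice of equal-ratio epochs gives about $25$, while $\kappa(100)\approx6.2$. The only earlier lower bound we know is the factor two at a single time \cite{CLB}. Our construction borrows from that example the idea of reflecting an interval for half of the time.

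Time-uniform conformal prediction \cite{SK} and anytime-valid risk control \cite{HZR} bound the content or risk of each set in a sequence, rather than that of their intersection. The batch method of \cite{GBJ} covers a different test point in each batch. Hegazy et al.\ \cite{HAJD} study selection among general conformal sets at a given test feature, and obtain coverage by requiring the selection rule to be stable. Here the rule is unrestricted, and the guarantee comes from the comparisons that successive sets share.

The factor two also appears when arbitrarily dependent p-values are averaged \cite{Ru,Me,VW}. Gasparin, Wang and Ramdas \cite{GWR} show that it remains valid for the smallest running average if the p-values are exchangeable. Proposition~\ref{prop:pvalues} gives the corresponding result under arbitrary dependence, which we have not seen elsewhere. Finally, the quadratic form in our proofs counts pairs of rejected points, in the spirit of the tournament argument for the jackknife+ \cite{BCRT}.

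\section{Main results}\label{sec:main}

For $r\ge1$, define
\begin{equation}\label{eq:rho}
\rho=\min\{\sqrt r,2\},\qquad q(t)=\min\{\max\{t,\rho\},\,r/\rho\}.
\end{equation}
With this notation, both branches of $\kappa$ can be written as $\kappa(r)=1+\rho+\log(r/\rho^2)$.

\subsection{A lower bound on simultaneous miscoverage}

\begin{theorem}[Lower bound]\label{thm:lower}
Let the data be i.i.d.\ from a nonatomic $P$, and let $2\le m\le N$. Put $\eta_m=\sqrt{\log m/(2m)}+2/m$. There are scores $s_1,\dots,s_N$, which do not depend on the training data and almost surely have no ties, such that
\[
\P(Z\notin\C_{m:N})\ge\Big(1-\frac1m\Big)\min\{1,(\alpha-\eta_m)\kappa(N/m)\}.
\]
Outside a null set, no two points change their relative order more than once during the run.
\end{theorem}

The construction treats the population as a queue, with the highest scores at the front. Each targeted point has a deadline, at which its average position is just small enough for it to be rejected. Points that have spent enough time near the front make way for the others.

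\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Some measurable map sends $P$ to the uniform distribution on $[0,1]$, so we may take $P$ to be uniform. Let $r=N/m$, $\kappa=\kappa(r)$ and $\beta=\min\{\alpha-\eta_m,1/\kappa\}$. We may assume $\beta>0$. Consider the intervals
\[
I_1=(0,\beta\rho),\qquad I_2=(\beta\rho,\beta(\kappa-1)),\qquad I_3=(\beta(\kappa-1),\beta\kappa),
\]
whose endpoints we ignore. The interval $I_2$ is empty if $r\le4$.

For real $t>0$, let $\phi_t$ reflect $I_1$ about its midpoint if $t>m/2$, reflect $I_3$ about its midpoint if $t>N/2$, and otherwise act as the identity. Set
\[
c(t)=\beta\Big(\rho+\log\frac{q(t/m)}{\rho}\Big)\ind\{t>\rho m/2\},\qquad
u_t(z)=\begin{cases}\beta\kappa-z,&z<c(t),\\ \phi_t(z)-c(t),&c(t)\le z<\beta\kappa,\\ z,&z>\beta\kappa.\end{cases}
\]
The function $c$ jumps across $I_1$ at time $\rho m/2$. It then crosses $I_2$ at speed $\beta/t$ during $[\rho m,N/\rho]$. Each $u_t$ is injective and preserves Lebesgue measure. We take $s_i=-u_i$, so that for fixed $z$ the variables $B_i(z)$ are independent Bernoulli with means $u_i(z)$.

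Two points $z<z'$ start with $u_t(z)<u_t(z')$. This order reverses permanently at time $m/2$ if both lie in $I_1$, at time $N/2$ if both lie in $I_3$, and when $c(t)$ passes $z$ if $z\in I_1\cup I_2$ and $z'\in I_2\cup I_3$. In all other cases it never changes. Since $u_t(z)$ is the measure of $\{z':u_t(z')<u_t(z)\}$, the path $t\mapsto u_t(z)$ has total variation at most $1$.

We claim that each $z\in I_1\cup I_2\cup I_3$ has a deadline $d\in[m,N]$ with
\begin{equation}\label{eq:deadline}
\int_0^du_t(z)\,dt=\beta d.
\end{equation}
For $z\in I_1$, take $d=m$. The integral equals
\[
\frac m2z+\frac{(\rho-1)m}2(\beta\rho-z)+\frac{(2-\rho)m}2(\beta\kappa-z)
=\frac{\beta m}2\big(\rho+(2-\rho)(\kappa-\rho)\big)=\beta m,
\]
because either $\rho=2$ or $\kappa-\rho=1$. For $z\in I_2$ we have $\rho=2$, and we take the $d\in(2m,N/2)$ with $c(d)=z$. The integral equals
\[
\int_0^d(c(d)-c(t))\,dt=\int_{[0,d]}t\,dc(t)=2\beta m+\beta(d-2m)=\beta d.
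\]
For $z\in I_3$, take $d=N$. The average of $\phi_t(z)$ over $[0,N]$ is $c(N)+\beta/2$, so the integral equals
\[
\frac{\beta N}2+\int_{[0,N]}t\,dc(t)=\frac{\beta N}2+\frac{\beta\rho^2m}2+\beta\Big(\frac N\rho-\rho m\Big).
\]
This is $\beta N$ both for $\rho=2$ and for $\rho=\sqrt r$, which proves \eqref{eq:deadline}.

Let $n=\lfloor d\rfloor\in\{m,\dots,N\}$. The total variation bound gives
\begin{equation}\label{eq:meanrank}
\sum_{i=1}^nu_i(z)\le\int_0^nu_t(z)\,dt+1\le\beta(n+1)+1.
\end{equation}
If $z\in\C_n$, then $R_n(z)$ exceeds its mean by more than $\eta_m(n+1)-2\ge n\sqrt{\log m/(2m)}$. By Hoeffding's inequality this has probability at most $1/m$. Integrating over $z\in(0,\beta\kappa)$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:wait}
To realize this bound in Example~\ref{ex:wait}, let $X$ be uniform on $[0,1]$, let the label space be $\{0,1\}$, and let $Y=0$ almost surely. Take $s_i(x,0)=-u_i(x)$ and $s_i(x,1)=-2$. Every set then contains the label $1$, and the rule reports the wrong singleton exactly when $Z\notin\C_{m:N}$. The same holds for the rule that reports the smallest of $\C_m(X),\dots,\C_N(X)$.
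\end{remark}

\subsection{A matching coverage guarantee}

No training algorithm can exceed the factor $\kappa$, even if it adapts to the data and even in small samples.

\begin{theorem}[Simultaneous coverage guarantee]\label{thm:upper}
Let $0\le m\le N$, and let the scores be arbitrary. In the i.i.d.\ setting,
\[
\P(Z\notin\C_{m:N})\le\alpha\,\kappa\Big(\frac{N+1}{m+1}\Big).
\]
In the exchangeable setting,
\[
\P(Z\notin\C_{m:N})\le\Big(\alpha+\frac{\log(N-m+1)}{N+1}\Big)\kappa\Big(\frac{N+1}{m+1}\Big).
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{eq:main}. By de Finetti's theorem, the first bound also holds for infinite exchangeable sequences.

The function $\kappa$ enters through a deterministic extremal problem, solved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:extremal}
Let $M,a>0$, $r\ge1$ and $0\le\gamma\le aM$. Suppose that a finite measure $\mu$ on $[M,rM]$ satisfies
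\[
\iint_{[M,v]^2}(t\wedge t')\,d\mu(t)\,d\mu(t')\le\int_{[M,v]}\Big(2at+\gamma\Big(\log\frac tM-1\Big)\Big)d\mu(t)
\quad\text{for all }v\in[M,rM].
\]
Then $\mu([M,rM])\le a\kappa(r)$.
\end{lemma}

To show how the lemma is used, we first treat a simpler problem, in which each comparison $B_i$ is replaced by a p-value.

\begin{proposition}[Running averages of p-values]\label{prop:pvalues}
Let $1\le m\le N$, and let $Q_1,\dots,Q_N$ be arbitrarily dependent with $\P(Q_i\le x)\le x$ for all $x\ge0$. Then
\[
\P\Big(\min_{m\le n\le N}\frac1n\sum_{i=1}^nQ_i\le\alpha\Big)\le\alpha\kappa(N/m).
\]
For some uniform $Q_1,\dots,Q_N$, this probability is at least $\min\{1,(\alpha-2/m)\kappa(N/m)\}$.
\end{proposition}

\begin{proof}
Let $\tau$ be the first $n\in\{m,\dots,N\}$ at which the average is at most $\alpha$, with $\tau=\infty$ if there is none. Let $\mu$ be its law restricted to $[m,N]$. Fix $v\in[m,N]$ and put $y_i=\P(i\le\tau\le v)$ for $i\ge1$. Then
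\begin{equation}\label{eq:y}
\sum_iy_i=\int_{[m,v]}t\,d\mu(t),\qquad\sum_iy_i^2=\iint_{[m,v]^2}(t\wedge t')\,d\mu(t)\,d\mu(t').
\end{equation}
For any event $A$ we have $\E[Q_i;A]\ge\int_0^\infty(\P(A)-x)_+\,dx=\P(A)^2/2$. Hence
\[
\frac12\sum_iy_i^2\le\E\Big[\sum_{i\le\tau}Q_i;\tau\le v\Big]\le\alpha\sum_iy_i,
\]
and Lemma~\ref{lem:extremal} applies with $(M,a,\gamma)=(m,\alpha,0)$. For the lower bound, take $Q_i=u_i(Z)$ from the proof of Theorem~\ref{thm:lower}, now with $\beta=\min\{\alpha-2/m,1/\kappa\}$, and use \eqref{eq:meanrank}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} via an inequality for stopped counts}

The argument above fails for the comparisons themselves, since $\E[B_i;A]$ can vanish on an event of probability $1/2$. The ordering \eqref{eq:dcx} repairs this at one fixed time. The next theorem does so at a stopping time of the filtration $\G_n=\sigma(Z,Z_1,\dots,Z_n)$, which contains the test point from the start.

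Let $\epsilon_i=0$ in the i.i.d.\ setting and $\epsilon_i=1/(N-i+2)$ in the exchangeable setting, and put
\[
h_n=\sum_{i=m+1}^n\Big(\frac1{i+1}+2\epsilon_i\Big).
\]

\begin{theorem}[Stopped comparison counts]\label{thm:stopped}
In either setting, let the scores be arbitrary and let $\tau\in\{m,\dots,N\}\cup\{\infty\}$ be a $(\G_n)$-stopping time. Write $\mu_n=\P(\tau=n)$. For every $v\in\{m,\dots,N\}$,
\[
\sum_{j,k=m}^v\big((j\wedge k)+1\big)\mu_j\mu_k\le\E[2R_\tau+1+h_\tau;\ \tau\le v].
\]
\end{theorem}

We prove this by induction over time in Appendix~\ref{app:stopped}. It gives the coverage guarantee as follows.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\C_n=\mathcal Z$ when $\alpha(n+1)<1$, and both bounds decrease in $m$. We may therefore assume $\alpha(m+1)\ge1$. Let $\tau$ be the first $n\in\{m,\dots,N\}$ with $Z\notin\C_n$, and let $T=\tau+1$ and $M=m+1$. On $\{\tau<\infty\}$,
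\[
R_\tau\le\alpha T-1,\qquad\sum_{i=m+1}^\tau\frac1{i+1}\le\log\frac TM.
\]
In the exchangeable setting $\epsilon_i$ increases with $i$, so for $N>m$,
\[
\sum_{i=m+1}^\tau\epsilon_i\le\frac{\tau-m}{N-m}\sum_{i=m+1}^N\epsilon_i\le\frac{T}{N+1}\log(N-m+1).
\]
For $N=m$ the sum is empty. Thus $2R_\tau+1+h_\tau\le2aT+\log(T/M)-1$, where $a=\alpha$ in the i.i.d.\ setting and $a=\alpha+\log(N-m+1)/(N+1)$ in the exchangeable setting. By Theorem~\ref{thm:stopped}, the law of $T$ restricted to $[M,N+1]$ satisfies the hypothesis of Lemma~\ref{lem:extremal} with $\gamma=1\le aM$. Its total mass is $\P(Z\notin\C_{m:N})$.
\end{proof}

\subsection{Conditional coverage and the choice of burn-in}

The same factor controls coverage given the training data. It also controls selection at the other end of the run. Early models are often poor, and one of the experiments in \cite{CLB} discards their comparisons. Keeping only the last $n$ of $N$ comparisons gives the set
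\[
\widetilde\C_n=\Big\{z:1+\sum_{i=N-n+1}^NB_i(z)>\alpha(n+1)\Big\},
\]
and we write $\widetilde\C_{m:N}=\bigcap_{n=m}^N\widetilde\C_n$.

\begin{theorem}[Training-conditional simultaneous coverage]\label{thm:conditional}
In the i.i.d.\ setting with arbitrary scores, let $m\ge2$, $\delta\in(0,1)$ and $\varepsilon=C(\log m+\sqrt{\log(1/\delta)})/\sqrt m$. With probability at least $1-\delta$,
\[
\P(Z\notin\C_{m:N}\mid Z_1,\dots,Z_N)\le(\alpha+\varepsilon)\kappa(N/m)\quad\text{for all }N\ge m.
\]
For each fixed $N\ge m$, the same bound holds for $\widetilde\C_{m:N}$ with probability at least $1-\delta$.
\end{theorem}

Running the scores of Theorem~\ref{thm:lower} in reverse order gives the same lower bound for $\widetilde\C_{m:N}$. So $\kappa$ is also the asymptotically sharp factor when the burn-in is chosen separately for each test point.

\section{Coverage over an infinite horizon}\label{sec:infinite}

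Since $\kappa$ is unbounded, no constant level protects a test point forever. The next result says how quickly the level must decrease.

\begin{theorem}[Integral test]\label{thm:integral}
In the i.i.d.\ setting, let $\alpha_n\in(0,1)$ be nonincreasing, let $m\ge2$, and put $S_m=\sum_{n>m}\alpha_n/n$.
\begin{enumerate}
\item[(a)] For all scores,
\[
\P(Z\notin\C_n^{\alpha_n}\text{ for some }n\ge m)\le S_m+2\alpha_m+\frac3{2(m+1)}.
\]
If $S_m<\infty$, then almost surely $Z\in\C_n^{\alpha_n}$ for all large $n$.
\item[(b)] If $P$ is nonatomic, there are scores for which
\[
\P(Z\notin\C_n^{\alpha_n}\text{ for some }n\ge m)\ge\min\{1,S_m\}-C\sqrt{\frac{\log m}m}.
\]
If $S_m=\infty$, then for these scores almost surely $Z\notin\C_n^{\alpha_n}$ infinitely often.
\end{enumerate}
\end{theorem}

A union bound would charge $2\alpha_n$ for inspecting step $n$. Up to the initial and error terms, the correct charge is $\alpha_n/n$. For instance, the levels $\alpha_n=\frac\alpha3(1+\log(n/m))^{-2}$ for $n\ge m$ give simultaneous miscoverage at most $\alpha+3/(2m+2)$ over the whole future of the run.

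\section{Discussion}\label{sec:discussion}

The factor-two guarantee of rolling-CP does not survive a choice of checkpoint that depends on the test feature, but the loss grows slowly. For i.i.d.\ data, running the method at level $\alpha/\kappa(N/m)$ makes every such choice valid at level $\alpha$. For large $m$, no appreciably larger constant level does so for all algorithms.

Several questions remain. Our lower bounds match the upper bounds only as $m\to\infty$, and the two parts of Theorem~\ref{thm:integral} differ by a further $2\alpha_m$. We do not know whether the extra term in Theorem~\ref{thm:upper} is needed under finite exchangeability. We have also let only one end of the calibration window vary at a time. Choosing the burn-in and the final checkpoint together leads to windows that are not nested, and Lemma~\ref{lem:extremal} does not apply to them.

\appendix

\section{Proofs for Section~\ref{sec:main}}

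\subsection{Proof of Theorem~\ref{thm:stopped}}\label{app:stopped}

\paragraph{Step 1: an independent rank.}
For $1\le n\le N$, we construct a uniform variable $p_n$ such that
\begin{equation}\label{eq:rank}
p_n\text{ is independent of }\G_{n-1},\qquad\P(B_n=0\mid p_n)\le p_n+\epsilon_n.
\end{equation}
These are versions of the ranks used in \cite{CLB}. Let $U_1,U_2,\dots$ be uniform variables, independent of each other and of the data, and write $s_n(\cdot)=s_n(\cdot\,;Z_{<n})$.

In the i.i.d.\ setting, take
\begin{equation}\label{eq:pit}
p_n=P\{z:s_n(z)>s_n(Z_n)\}+U_n\,P\{z:s_n(z)=s_n(Z_n)\}.
\end{equation}
This is uniform given $(Z,Z_{<n})$. Its first term equals $\P(B_n=0\mid Z_1,\dots,Z_n,U_n)$, so \eqref{eq:rank} holds.

In the exchangeable setting, let $\ell=N-n+1$. Sort $Z_n,\dots,Z_N,Z$ by decreasing $s_n$, breaking ties with independent uniform marks. Let $J$ be the rank of $Z_n$ among $Z_n,\dots,Z_N$ alone. These $\ell$ points are exchangeable given $\G_{n-1}$, so $J$ is uniform on $\{1,\dots,\ell\}$ and independent of $\G_{n-1}$. The order of all $\ell+1$ points is also uniformly distributed. Hence, given $J$, the point $Z$ precedes $Z_n$ with probability $J/(\ell+1)$, and it must do so if $B_n=0$. Take $p_n=(J-U_n)/\ell$. Then $J/(\ell+1)\le p_n+1/(\ell+1)$, which gives \eqref{eq:rank}.

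\paragraph{Step 2: one new comparison.}
For $L\ge0$, define
\[
\Phi_n(L)=\frac{L^2+h_nL}{2(n+1)}.
\]
Fix $m<n\le N$ and $L\ge0$, and put $x=L/(n+1)$. Let
\[
\theta=\begin{cases}L\,\ind\{p_n\le1/(n+1)\},&L<1,\\ \ind\{p_n\le x\},&1\le L\le n+1,\\ x,&L>n+1.\end{cases}
\]
In each case $0\le\theta\le L$ and $\E\theta=x$. We use \eqref{eq:rank} to bound two further quantities.
\begin{itemize}
\item If $L<1$, then $\frac{\Var\theta}{2n}=\frac{x^2}2$ and $\E(\theta-B_n)_+\le\frac{x}{2(n+1)}+\epsilon_nx$.
\item If $1\le L\le n+1$, then $\frac{\Var\theta}{2n}=\frac{x(1-x)}{2n}\le\frac x{2(n+1)}$ and $\E(\theta-B_n)_+\le\frac{x^2}2+\epsilon_nx$.
\item If $L>n+1$, then $\Var\theta=0$ and $\E(\theta-B_n)_+\le x-\frac12+\epsilon_n\le\frac{x^2}2+\epsilon_nx$.
\end{itemize}
Since $\E[L-\theta]=nx$, in all three cases
\begin{align}
\E\,\Phi_{n-1}(L-\theta)+\E(\theta-B_n)_+
&=\frac{nx^2+h_{n-1}x}2+\frac{\Var\theta}{2n}+\E(\theta-B_n)_+\notag\\
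&\le\frac{(n+1)x^2+h_nx}2=\Phi_n(L).\label{eq:onestep}
\end{align}

\paragraph{Step 3: induction over time.}
Define
\[
\sigma_n=\sum_{j=m}^n(j+1)\mu_j,\qquad
\Gamma_n=\E\big[R_\tau+\tfrac12+\tfrac12h_\tau;\tau\le n\big]-\frac12\sum_{j,k=m}^n\big((j\wedge k)+1\big)\mu_j\mu_k,
\]
with $\sigma_{m-1}=\Gamma_{m-1}=0$. For $m\le n\le N$, we prove that for all $L\ge0$,
\begin{align}
\E\big[(L+\sigma_{n-1}-\tfrac12-R_n)_+;\tau\ge n\big]&\le\Phi_n(L)+\Gamma_{n-1},\label{eq:before}\\
\E\big[(L+\sigma_n-\tfrac12-R_n)_+;\tau>n\big]&\le\Phi_n(L)+\Gamma_n.\label{eq:after}
\end{align}
Taking $L=0$ and $n=v$ in \eqref{eq:after} gives $\Gamma_v\ge0$, which is the theorem.

At $n=m$, inequality \eqref{eq:before} follows from \eqref{eq:dcx} and Jensen's inequality on each interval $[j,j+1]$:
\[
\E(L-\tfrac12-R_m)_+\le\frac1{m+1}\sum_{j=0}^m(L-\tfrac12-j)_+\le\frac1{m+1}\int_0^\infty(L-t)_+\,dt=\Phi_m(L).
\]

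Next assume \eqref{eq:before} at time $n$, and apply it with $L+(n+1)\mu_n$ in place of $L$. Dropping the positive part on $\{\tau=n\}$ shows that its left side is at least
\[
\E\big[(L+\sigma_n-\tfrac12-R_n)_+;\tau>n\big]+\mu_n(L+\sigma_n)-\E[R_n+\tfrac12;\tau=n].
\]
Its right side equals $\Phi_n(L)+L\mu_n+\frac12(n+1)\mu_n^2+\frac12h_n\mu_n+\Gamma_{n-1}$. Since
\[
\Gamma_n-\Gamma_{n-1}=\E[R_n+\tfrac12;\tau=n]+\tfrac12h_n\mu_n-\mu_n\sigma_n+\tfrac12(n+1)\mu_n^2,
\]
rearranging gives \eqref{eq:after} at time $n$.

Finally, assume \eqref{eq:after} at time $n-1$. With $\theta$ from Step 2,
\[
(L+\sigma_{n-1}-\tfrac12-R_n)_+\le(L-\theta+\sigma_{n-1}-\tfrac12-R_{n-1})_++(\theta-B_n)_+.
\]
Both $R_{n-1}$ and $\{\tau\ge n\}=\{\tau>n-1\}$ are $\G_{n-1}$-measurable, so they are jointly independent of $\theta$. We may therefore condition on $\theta$ and apply \eqref{eq:after} with $L-\theta\ge0$. This bounds the left side of \eqref{eq:before} by
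\[
\E\,\Phi_{n-1}(L-\theta)+\Gamma_{n-1}+\E(\theta-B_n)_+.
\]
By \eqref{eq:onestep}, this proves \eqref{eq:before} at time $n$. \qed

\subsection{Proof of Theorem~\ref{thm:conditional}}

We use a uniform deviation bound, proved by standard chaining in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:stairs}
Let $p_1,p_2,\dots$ be i.i.d.\ uniform, and let $m,\delta,\varepsilon$ be as in Theorem~\ref{thm:conditional}. With probability at least $1-\delta$,
\[
\sum_{i=1}^j\ind\{p_i\le x_i\}\ge\sum_{i=1}^jx_i-\varepsilon j
\quad\text{for all }j\ge m\text{ and all }1\ge x_1\ge\dots\ge x_j\ge0.
\]
\end{lemma}

The variables $p_i$ in \eqref{eq:pit} are i.i.d.\ uniform, because each is uniform given $(Z_k,U_k)_{k<i}$. Let $\mathcal D$ be the $\sigma$-field generated by all the $Z_i$ and $U_i$. Since $Z$ is independent of $\mathcal D$, we have $\P(B_i=0\mid\mathcal D)\le p_i$. We work on the event of Lemma~\ref{lem:stairs}.

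Fix $N$, and let $\tau$ be the first $n\in\{m,\dots,N\}$ with $Z\notin\C_n$. For $v\in[m,N]$, put $y_i=\P(i\le\tau\le v\mid\mathcal D)$. As $R_\tau\le\alpha\tau$ on $\{\tau<\infty\}$,
\[
\alpha\sum_iy_i\ge\sum_i\P(B_i=1,\ i\le\tau\le v\mid\mathcal D)\ge\sum_i(y_i-p_i)_+.
\]
The sequence $y_i$ is nonincreasing and $y_1=\dots=y_m$. For each $t>0$, the number $j=\#\{i:y_i>t\}$ is thus either $0$ or at least $m$. Apply Lemma~\ref{lem:stairs} with $x_i=y_i-t$ for $i\le j$, and integrate over $t>0$. This gives
\[
\sum_i(y_i-p_i)_+\ge\frac12\sum_iy_i^2-\varepsilon\sum_iy_i.
\]
Hence $\sum_iy_i^2\le2(\alpha+\varepsilon)\sum_iy_i$. By \eqref{eq:y}, Lemma~\ref{lem:extremal} applies to the conditional law of $\tau$ with $(M,a,\gamma)=(m,\alpha+\varepsilon,0)$. This proves the first claim.

The argument did not use that $\tau$ is a stopping time. For fixed $N$, it applies unchanged to the reversed sequence $(B_{N+1-i},p_{N+1-i})_{i\le N}$, which proves the second claim. \qed

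\section{Proofs for Section~\ref{sec:infinite}}

\subsection{Proof of Theorem~\ref{thm:integral}(a)}

Fix $N$, and let $\tau$ be the first $n\in\{m,\dots,N\}$ with $Z\notin\C_n^{\alpha_n}$. Write $\mu_n=\P(\tau=n)$ and $\bar\mu=\sum_{n=m}^N\mu_n$. Put
\[
\lambda_n=\alpha_n+\frac1{2(n+1)},\qquad b_n=(m+1)\lambda_m+\sum_{i=m+1}^n\lambda_i,\qquad D_n=(n+1)b_n.
\]
Since the levels are nonincreasing, $b_n\ge(n+1)\alpha_n+h_n/2$ and $b_n\ge(n+1)\lambda_n$. The first inequality and Theorem~\ref{thm:stopped} give
\[
\sum_{j,k=m}^v\big((j\wedge k)+1\big)\mu_j\mu_k\le2\sum_{j=m}^vb_j\mu_j.
\]
Sum these inequalities with weights $1/b_v-1/b_{v+1}$ for $v<N$ and $1/b_N$ for $v=N$. With $G_n=\sum_{j=n}^N\mu_j/b_j$, the result is
\[
D_mG_m^2+\sum_{n=m+1}^N(D_n-D_{n-1})G_n^2=\sum_{j,k=m}^N\frac{(j\wedge k)+1}{b_{j\vee k}}\mu_j\mu_k\le2\bar\mu.
\]
We also have $\bar\mu=b_mG_m+\sum_{n=m+1}^N\lambda_nG_n$ and $D_n-D_{n-1}=b_n+n\lambda_n\ge2n\lambda_n$. By the Cauchy--Schwarz inequality,
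\[
\bar\mu^2\le2\bar\mu\Big(\frac{b_m^2}{D_m}+\sum_{n=m+1}^N\frac{\lambda_n^2}{D_n-D_{n-1}}\Big)
\le\bar\mu\Big(2\lambda_m+\sum_{n=m+1}^N\frac{\lambda_n}n\Big).
\]
The last bracket is at most $S_m+2\alpha_m+3/(2m+2)$. Letting $N\to\infty$ proves the bound. If the series converges, then $\alpha_m\to0$ and the bound tends to zero as $m\to\infty$, which proves the almost sure statement. \qed

\subsection{Proof of Theorem~\ref{thm:integral}(b)}

Again take $P$ uniform on $[0,1)$. Put $a_n=0$ for $0\le n<m$, and define
\[
a_n=\max\big\{a_{n-1},\ (n+1)\alpha_n-1-\sqrt{n\log n}\big\}\quad(n\ge m),\qquad
c_n=\sum_{j=1}^n\frac{a_j-a_{j-1}}j.
\]
Summation by parts gives
\[
c_\infty:=\lim_nc_n\ge\sum_{n\ge m}\frac{a_n}{n(n+1)}\ge S_m-C\sqrt{\frac{\log m}m}.
\]
Let $s_i=-u_i$, where $u_i(z)$ is the fractional part of $z-c_{i-1}$. For fixed $z$, the $B_i(z)$ are independent Bernoulli with means $u_i(z)$.

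Call $n$ a deadline of $z$ if $z+k\in[c_{n-1},c_n)$ for some integer $k\ge0$. In that case $u_i(z)\le c_n-c_{i-1}$ for all $i\le n$, so
\[
\E R_n(z)\le\sum_{j=1}^nj(c_j-c_{j-1})=a_n=(n+1)\alpha_n-1-\sqrt{n\log n}.
\]
The last equality holds because $c_n>c_{n-1}$, which also forces $n\ge m$. Hoeffding's inequality now gives $\P(z\in\C_n^{\alpha_n})\le n^{-2}$.

Every $z<\min\{1,c_\infty\}$ has a deadline. The miscoverage probability is therefore at least $(1-m^{-2})\min\{1,c_\infty\}$, which proves the bound. If $S_m=\infty$, then $c_\infty=\infty$ and every $z$ has infinitely many deadlines. By the Borel--Cantelli lemma, $z$ is almost surely rejected at all but finitely many of them. Fubini's theorem transfers this to $Z$. \qed

\section{Proof for Example~\ref{ex:mean}}\label{app:mean}

Fix $z$ on the circle and let $W_i=Z_1+\dots+Z_i$. For $i\ge2$, the conditional mean of $B_i(z)$ given $Z_{<i}$ is the angle between $W_{i-1}$ and $-z$, divided by $\pi$. Let $E_n$ be the event that $W_i$ lies in the open cone of half-angle $\pi\alpha/4$ around $-z$ for all $\alpha n/4\le i\le n$.

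Planar Brownian motion stays in this cone throughout $[\alpha/4,1]$ with positive probability, and this is an open condition on the path. Donsker's theorem gives $\liminf_n\P(E_n)>0$, so $E_n$ occurs infinitely often with positive probability. That event is invariant under finite permutations of the $Z_i$. By the Hewitt--Savage law, its probability is one.

On $E_n$, the first $n$ conditional means sum to at most $\alpha n/2+1$. By the strong law for bounded martingale differences, $R_n(z)$ differs from that sum by $o(n)$ almost surely. Hence $z\notin\C_n$ infinitely often, almost surely, and Fubini's theorem gives the same for $Z$. \qed

\section{Proofs of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:extremal}}

Divide time by $M$, mass by $a$, and $\gamma$ by $aM$. We may then assume $M=a=1$, with $g:=\gamma/2\in[0,1/2]$. Take $\rho$ and $q$ from \eqref{eq:rho}.

The function $1/q$ is positive, continuous and nonincreasing. So there is a positive measure $\omega$ on $[1,r]$ with $\omega([t,r])=1/q(t)$. Integrating the hypothesis against $d\omega(v)$ gives
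\begin{equation}\label{eq:mixed}
\iint\frac{t\wedge t'}{q(t\vee t')}\,d\mu(t)\,d\mu(t')\le2\int\frac{t+g(\log t-1)}{q(t)}\,d\mu(t).
\end{equation}
On $[0,r]$, define $D(t)=tq(t)$ and $G(t)=\int_{[t,r]}q^{-1}\,d\mu$. Let $f(t)=q(t)+t+g(\log t-1)$ on $[1,r]$, and $f(t)=tf(1)$ on $[0,1]$.

The kernel in \eqref{eq:mixed} equals $D(t\wedge t')/(q(t)q(t'))$. By Fubini's theorem, the left side of \eqref{eq:mixed} is $\int_0^rD'G^2\,dt$, and the right side is $2\int_0^rf'G\,dt-2\mu([1,r])$. Since $D'\ge1$ almost everywhere, completing the square yields
\[
2\mu([1,r])\le\int_0^r(2f'G-D'G^2)\,dt\le\int_0^r\frac{(f')^2}{D'}\,dt.
\]
The last integral equals
\[
\frac{(\rho+1-g)^2}\rho+\int_1^\rho\frac{(1+g/t)^2}\rho\,dt+\int_\rho^{r/\rho}\frac{(2+g/t)^2}{2t}\,dt+\int_{r/\rho}^r\frac{(1+g/t)^2}{r/\rho}\,dt.
\]
This is a polynomial $A_0+A_1g+A_2g^2$. Using $1\le\rho\le2$, its coefficients satisfy
\begin{align*}
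A_0&=\frac{(\rho+1)^2}\rho+\frac{\rho-1}\rho+2\log\frac r{\rho^2}+\rho-1=2\kappa(r),\\
A_1&=2\Big(-1+\frac{\log\rho}\rho-\frac\rho r(1-\log\rho)\Big)\le-2+\frac2e<-1,\\
A_2&=\frac1\rho+\int_1^r\frac{dt}{t^2D'(t)}\le2.
\end{align*}
As $0\le g\le1/2$, we have $A_1g+A_2g^2\le0$. Therefore $\mu([1,r])\le\kappa(r)$. \qed

\subsection{Proof of Lemma~\ref{lem:stairs}}

Fix $j\ge m$. With independent uniform variables $V_i$, place the points $((i-V_i)/j,\,p_i)$, $i\le j$, in $(0,1]^2$. The number of points in a fixed Borel set $A$ is a sum of independent Bernoulli variables with total mean $j|A|$, where $|A|$ is the area. By the Chernoff bound, it falls short of its mean by more than $\sqrt{2j|A|t}$ with probability at most $e^{-t}$.

We must bound this shortfall uniformly over the staircases $A=\bigcup_{i\le j}(\frac{i-1}j,\frac ij]\times(0,x_i]$. Let $A_k$ be the union of the half-open dyadic squares of side $2^{-k}$ contained in $A$, and let $A_{-1}=\varnothing$. The set $A_k$ is bounded by a monotone lattice path, so it has at most $4^{2^k}$ possible values, and it determines $A_{k-1}$. Each rising diagonal of the grid contains at most one square that meets $A$ without lying in $A$. Hence $|A\setminus A_k|\le2^{1-k}$ and $|A_k\setminus A_{k-1}|\le2^{2-k}$.

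Let $K=\lceil\log_2j\rceil$. For each $0\le k\le K$, take a union bound over the possible sets $A_k\setminus A_{k-1}$, with total failure probability $2^{-k-1}\delta/(j(j+1))$. Outside these failures, every staircase has shortfall at most
\[
j2^{1-K}+\sum_{k=0}^K\sqrt{j2^{3-k}\Big(2^k\log4+\log\frac{2^{k+1}j(j+1)}\delta\Big)}
\le C\sqrt j\,\big(\log j+\sqrt{\log(1/\delta)}\big).
\]
For $j\ge m\ge2$, this is at most $\varepsilon j$ once the universal constant in $\varepsilon$ is large enough. The failure probabilities sum to at most $\delta$ over all $k$ and $j$. \qed

\end{document}
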